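\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{The Optimal Synchronization Error of a Bounded-Degree Molecular Network Is Comparable to Its Space-Time Resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Molecular timing channels need a common time, which the devices must extract from random molecular events. We determine, up to constant factors, how well this can be done on every finite connected network of bounded degree. Links have inverse Gaussian delays with positive drift. Nodes know the network, start together and compute freely, but have no oscillator. Each spends on average at most $\rho$ molecules, payload bits and internal reactions per unit time. For $\rho$ above a constant, the least mean-square synchronization error between nodes $x$ and $y$ has order $R(x,y)/\rho$, where $R(x,y)=\langle\delta_x-\delta_y,\bL^{-1/2}(\delta_x-\delta_y)\rangle$ and $\bL$ is the graph Laplacian. Up to constants, $R$ is the effective resistance in the product of the network with the time axis. The lower bound covers all protocols, and a single protocol matches it for all pairs at once. The constants depend only on the degree bound and the delay law. The optimal error is thus logarithmic in the distance on a line and bounded on a square grid, where the classical resistance law gives linear and logarithmic growth. We obtain matching bounds for the error against true time as well.
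\end{abstract}

\section{Introduction}

Engineered cells and nanodevices that act together need a shared sense of time. This is most evident in the molecular timing channel, where the message is the moment of release and the noise is an inverse Gaussian (IG) travel time \cite{SEA}. Such devices have no crystal oscillator. What they know about time comes from chemical reactions and from arriving molecules, and both are random.

Egan, Deng, Elkashlan and Duong \cite{EDED} brought this difficulty into the channel model. Their clock sends molecules to the transmitter and the receiver, and the difference $E_T-E_R$ of the two travel times is added to the noise. They bounded the resulting capacity and asked how good the clock links have to be. The error in their work, as in later single-link designs \cite{JAS}, is that of a particular scheme. A prior question remains: how small can \emph{any} scheme make the synchronization error in a molecular network?

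For sensor networks, the standard answer is a resistance law. If fixed clock offsets are estimated from one batch of noisy comparisons, the least-squares error variance is the effective resistance of the graph \cite{KEPS,GK,FKK}. This grows linearly with distance on a line and logarithmically on a square grid. The same growth appears when noisy integrators are coupled by local linear averaging \cite{BJMP}. Tight bounds are known for adversarial delays \cite{LL,LLW}, while nonlinear pulse distribution under random delays has been studied by simulation \cite{TRIX}. We know of no earlier result that identifies the optimum over all protocols, on a general graph, when both delays and timekeeping are random.

In this paper, we find that optimum up to constant factors. The setting is a known finite network of bounded degree, with a common start, free local computation, and a budget above a fixed constant. The answer replaces the operator $\bL^{-1}$ of the resistance law by $\bL^{-1/2}$, which amounts to adding one dimension, time, to the network.

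Square roots of operators are familiar from the Riccati equations of linear systems with instantaneous access to all measurements \cite{BPD}. Two things separate that calculation from a theorem about molecular networks. First, a protocol is nonlinear and chooses its own measurements. We handle this by deforming time differently at each node. The argument combines the shifting technique of \cite{LL} with the slow deformations of two-dimensional statistical mechanics \cite{Pf}; a uniform change of speed was used for one-dimensional particle systems in \cite{Mo,RV}. Second, each node needs data from all distances, over links with finite speed and finite bit rate. We show that a bounded average number of bits per link and unit time serves all nodes, even when the volume of the graph grows exponentially.

\section{System Model}

\subsection{Network Topology and Protocols}

The network is a finite connected graph $G$ with vertex set $V$, $|V|\ge2$, and degrees at most $\Delta$. We write $d(x,y)$ for its distance, $B(x,r)$ for its closed balls, and $\bL=\mathbf D-\mathbf A$ for its Laplacian. We assume the following.
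\begin{enumerate}
\item A node may release a molecule toward a neighbor. As in \cite{RM}, the molecule may carry a binary word. The neighbor absorbs it, and learns the word and the sender, after a delay with density
\[
f(a)=\sqrt{\frac{\lambda}{2\pi a^3}}\exp\Big(-\frac{\lambda(a-\mu)^2}{2\mu^2a}\Big),\qquad a>0,
\]
where $0<\mu,\lambda<\infty$. The distribution function is $F$, and $\bar F=1-F$.
\item A node may start an internal reaction, which completes after an exponential time of mean $1$. The node learns which reaction has completed. All delays and reaction times are independent.
\item A node acts only at time $0$, at absorptions and at completions. It then updates its memory, releases molecules and starts reactions by an arbitrary randomized rule. It knows $G$, $f$ and the order of its own events, but not their times.
\item A reaction costs $1$, and a molecule costs $1$ plus the length of its word. A protocol has \emph{budget} $\rho$ if each node's expected cost in $[0,T]$ is at most $\rho T$ for all $T\ge1$.
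\end{enumerate}

\subsection{Synchronization Error}

Node $x$ keeps a clock reading $H_x(t)$ in its memory, with error $\varepsilon_x(t)=H_x(t)-t$. If $x$ records a release at time $t$ and $y$ records an arrival at time $t'$, the measured travel time is wrong by $\varepsilon_y(t')-\varepsilon_x(t)$. This is the counterpart of $E_T-E_R$ in \cite{EDED}. For $x\ne y$, the optimal error is
\begin{equation}
\mathcal E_\rho(x,y)=\inf\ \limsup_{t\to\infty}\ \sup_{|t'-t|\le d(x,y)}\E\big(\varepsilon_x(t)-\varepsilon_y(t')\big)^2,
\end{equation}
with the infimum over protocols of budget $\rho$. Allowing $t'\neq t$ also prevents stopped clocks from counting as synchronized.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\Delta,\mu,\lambda$. A constant $C_q$ may also depend on $q$. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. Unmarked norms are Euclidean.

\section{Optimal Synchronization Error}

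In this section, we give matching lower and upper bounds in terms of the \emph{space-time resistances}
\begin{equation}
R(x,y)=\big\langle\delta_x-\delta_y,\bL^{-1/2}(\delta_x-\delta_y)\big\rangle,\qquad
R_x(r)=\big\langle\delta_x,(\bL+r^{-2})^{-1/2}\delta_x\big\rangle\quad(r\ge1).
\end{equation}
By a Fourier transform, the effective resistance between $(x,0)$ and $(y,0)$ in $G\times\mathbb Z$ is the first expression with $[\bL(\bL+4)]^{-1/2}$ in place of $\bL^{-1/2}$. It is therefore comparable to $R(x,y)$. Note that $c\le R_x(r)\le r$ and $R_x(r)\le R_x(2r)\le2R_x(r)$.

\subsection{Error Lower Bound}

\begin{theorem}[Error lower bound]\label{thm:lb}
Consider any protocol with budget $\rho\ge1$, even with words free of charge. For every node $x$ and every $T\ge1$,
\begin{equation}\label{eq:lb1}
\sup_{T\le t\le3T}\E\,\varepsilon_x(t)^2\ge cR_x(T)/\rho .
\end{equation}
For all $x\ne y$ and $T\ge d(x,y)$, there are $t,t'\in[T,3T]$ with $|t-t'|\le d(x,y)$ and
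\begin{equation}\label{eq:lb2}
\E\big(\varepsilon_x(t)-\varepsilon_y(t')\big)^2\ge cR(x,y)/\rho .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lb}.
\end{proof}

A node sees only the order of its events, so it cannot notice a deformation of its own time axis. The deformation shows only in the likelihood of the delays, at a cost given by a Dirichlet energy in space and time.

\subsection{Error Upper Bound}

\begin{theorem}[Error upper bound]\label{thm:ub}
There is $\rho_0=\rho_0(\Delta,\mu,\lambda)\ge1$ such that, for every $G$ and $\rho\ge\rho_0$, one protocol with budget $\rho$ satisfies
\begin{equation}
\E\,\varepsilon_x(t)^2\le \frac{CR_x(t)}{\rho},\qquad
\E\big(\varepsilon_x(t)-\varepsilon_y(t')\big)^2\le C\,\frac{R_x(r)+R_y(r)}{\rho}
\end{equation}
for all $x,y\in V$ and $t,t'\ge\sqrt\rho$, where $r=1+d(x,y)+|t-t'|$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ub}.
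\end{proof}

Each node counts its own reactions, and keeps revising its past. It replaces the part of the count that is about $\ell$ time units old by a weighted average of the counts within distance of order $\ell$. The corrections for large $\ell$ change slowly and can be shared among nodes, so they cost few bits.

To compare the two bounds, we decompose the resistances over the \emph{scales} $\ell\in\{1,2,4,\dots\}$. All sums over $\ell$ run over this set. Let $g_\ell=(\bL+\ell^{-2})^{-1}$. A \emph{pair} $p=(j,\pi)$ consists of a flow $j(v,w)=-j(w,v)$ on the edges and a function $\pi$ on $V$. Its \emph{source} is $\dv j+\pi$, where $\dv j(v)=\sum_{w\sim v}j(v,w)$. Its norm is given by
\[
|p|_\ell^2=\ell^{-1}\|j\|^2+\ell\|\pi\|^2,
\]
with each edge counted once. The Thomson and Dirichlet principles \cite{LP} state that
\begin{equation}\label{eq:thomson}
g_\ell(x,x)=\min_{p\text{ with source }\delta_x}\ell\,|p|_\ell^2=\max_{\phi\neq0}\frac{\phi(x)^2}{\|\nabla\phi\|^2+\ell^{-2}\|\phi\|^2}.
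\end{equation}

\begin{lemma}[Green function estimates]\label{lem:green}
Let $g=g_\ell$ and $d=d(x,y)\ge1$.
\begin{enumerate}
\item[(a)] $g>0$, $\ \sum_vg(x,v)=\ell^2$, $\ |g(x,v)-g(y,v)|\le d$, and $g(x,y)\le\ell^2/d$.
\item[(b)] $g(y,v)\ge\big(1-d/g(x,x)\big)g(x,v)$.
\item[(c)] For $1\le r\le\ell$,
\[
\frac{r^2}{(\Delta+1)|B(x,r)|}\le g(x,x)\le r+\frac{\ell^2}{|B(x,r)|}.
\]
In particular, $g(x,x)\le2\ell$ when $\ell\le|V|$.
\item[(d)] $R_x(r)\asymp\sum_{\ell\le r}g_\ell(x,x)/\ell$ and $R(x,y)\asymp R_x(d)+R_y(d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:green}.
\end{proof}

Part (d) and the two theorems give our main conclusion.

\begin{corollary}[Space-time resistance law]
For $\rho\ge\rho_0$ and $x\ne y$, we have $\mathcal E_\rho(x,y)\asymp R(x,y)/\rho$. A single protocol attains this order for all pairs.
\end{corollary}

\section{Examples}

We now evaluate the bounds with Lemma~\ref{lem:green}(c),(d), writing $d=d(x,y)$.

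\emph{The line is the worst case.} On every network, $R(x,y)\le C\log(1+d)$. On a path or a ring the reverse inequality also holds, so $\mathcal E_\rho\asymp\rho^{-1}\log(1+d)$.

This bears on the design question of \cite{EDED}. There, the variance of $E_T-E_R$ grows at least linearly with distance, like that of the information link. The two drift velocities must then be compared. With active nodes at fixed spacing between transmitter and receiver, the ratio of the mean-square synchronization error to the information link's variance is $O(d^{-1}\log d)$. This holds for every fixed positive drift on the clock links.

\emph{Faster growth gives bounded error.} Suppose $|B(v,r)|\ge c_1r^{1+\gamma}$ for $v\in\{x,y\}$ and $1\le r\le d$, with $\gamma>0$. Taking $r=\ell^{2/(2+\gamma)}$ bounds $R(x,y)$ independently of $d$. On a square grid, $\mathcal E_\rho\asymp1/\rho$ and $R_x(t)\asymp1+t/|V|$. The grid can thus follow true time, with bounded error, for a period proportional to its number of nodes.

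\emph{Volume does not decide the borderline.} Consider the wedge $\{(i,k)\in\mathbb Z^2:0\le i\le n,\ 0\le k\le\log^a(2+i)\}$, $a>0$, and the comb obtained by deleting its horizontal edges with $k>0$. At the origin $x$, for $2\le\ell\le n/2$, the ratio $g_\ell(x,x)/\ell$ has order $\log^{-a}\ell$ on the wedge and $\log^{-a/2}\ell$ on the comb, with constants depending on $a$. Two of the four bounds come from Lemma~\ref{lem:green}(c). The others come from \eqref{eq:thomson}, using a flow spread over the cross-sections of the wedge and the test function $(\ell\log^{-a/2}\ell-i)^+$ on the comb. Hence $R_x(n)$ stays bounded exactly when $a>1$ for the wedge, and exactly when $a>2$ for the comb.

\section{Conclusion}

In the model considered here, space-time resistance determines the optimal synchronization error of every bounded-degree molecular network up to constant factors. Unlimited payloads improve on a bounded bit rate by at most a constant factor. Our results concern the error that enters the timing channel, and we have not proved a coding theorem for that channel. We also leave open the dependence of the constants on the drift, and whether nodes with bounded memory can attain the same law.

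\appendices

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Fix a node $x$ and an integer $1\le r\le T$.

\emph{Step 1: the deformation.} Let $\phi_0$ be the Green function on $G\times\mathbb Z$ of the Laplacian plus $r^{-2}$, with pole $(x,0)$. With $\mathbf M=\bL+r^{-2}$,
\[
\|\nabla\phi_0\|^2+r^{-2}\|\phi_0\|^2=\phi_0(x,0)=\big\langle\delta_x,[\mathbf M(\mathbf M+4)]^{-1/2}\delta_x\big\rangle\asymp R_x(r).
\]
Put $\phi(v,i)=\big(1-(d(x,v)+|i|)/r\big)^+\phi_0(v,i)/\phi_0(x,0)$. Then $\phi(x,0)=1$ and $\|\nabla\phi\|^2\le C/R_x(r)$. Let $s=c_0\sqrt{R_x(r)/\rho}$, and let $\beta(v,i)^2$ be the sum of the squared increments of $s\phi$ over the edges at $(v,i)$. Thus
\begin{equation}\label{eq:beta}
\sum_{v,i}\beta(v,i)^2\le Cc_0^2/\rho.
\end{equation}
For small $c_0$ we have $\beta\le1/4$ and $s\le r$. Extend $\phi$ linearly between integer times. For $t\in[T,2T]$, define
\[
\Phi_v(u)=u+s\phi(v,u-t).
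\]
Each $\Phi_v$ is increasing and fixes $0$ and $[3T,\infty)$ pointwise. Moreover, $\Phi_x(t)=t+s$, and $\Phi_v$ is the identity when $d(x,v)\ge r$.

\emph{Step 2: the cost of one delay.} Regard a reaction as a molecule that a node sends to itself, with $f(a)=e^{-a}$. If a molecule leaves $v$ for $w$ at time $u$, its delay $a$ is deformed to $\tilde a(a)=\Phi_w(u+a)-\Phi_v(u)$. Let $\tilde f=f(\tilde a)\tilde a'$, with $f=0$ on the negative axis, and put
\[
h=\int_0^\infty\Big(\sqrt{\tilde f}-\sqrt f\Big)^2+\Big(1-\int_0^\infty\tilde f\Big).
\]
With $i=\lfloor u-t\rfloor$, we have
\[
|\tilde a-a|\le\frac{1+a}{4},\qquad|\tilde a-a|+|\tilde a'-1|\le C\sum_{0\le m\le a+1}\beta(w,i+m).
\]
For the IG law, $\sqrt f$ is smooth on $\mathbb R$, and it and its derivative are bounded by $Ce^{-c|a|}$. For a reaction this holds on $(0,\infty)$, which contains both $a$ and $\tilde a$. Hence $|\sqrt{\tilde f}-\sqrt f|\le Ce^{-ca}(|\tilde a-a|+|\tilde a'-1|)$. The second term of $h$ is $F(\tilde a(0))\le C\tilde a(0)^2$ for the IG law, and zero for a reaction. By Cauchy--Schwarz,
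\[
h\le C\sum_{m\ge0}e^{-cm}\beta(w,i+m)^2.
\]
Let $S(t)$ be the expected sum of $h$ over all molecules released in $[0,3T]$. On average at most $3(\Delta+1)\rho T$ of them are addressed to any one node. Integrating over $t$ and using \eqref{eq:beta} gives $\int_T^{2T}S(t)\,dt\le Cc_0^2T$. Fix $t$ with $S=S(t)\le Cc_0^2$.

\emph{Step 3: change of variables.} Condition on the nodes' random seeds. An execution $\omega$ up to time $3T$ consists of a discrete record and a vector of times. The record lists, in order, the molecules absorbed by each node. The vector gives the arrival times of all molecules released so far, including those still in flight. Every release time is $0$ or one of these arrival times. For each record, the vector has density $\prod_kf(a_k)$, where $a_k$ is the delay of molecule $k$, on the set where the times at each node, together with $3T$, have the recorded order.

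Applying $\Phi_v$ to the times at each node $v$ preserves this set, and has Jacobian $\prod_k\tilde a_k'$. With $Z=\prod_k\tilde f_k(a_k)/f(a_k)$, every event $A$ therefore satisfies $\Pr(A)\ge\E[Z\one\{\Phi\omega\in A\}]$. Consequently,
\begin{equation}\label{eq:tv}
\Pr(\Phi\omega\in A)\le\Pr(A)+\E(1-Z)^+.
\end{equation}
We bound the last term by a Hellinger argument in the spirit of \cite{KLS}. Write $\sqrt Z=\prod_k(1+\zeta_k)$, where $1+\zeta_k$ is the square root of the $k$th factor, and reveal each delay at its release. Given the past, $\zeta_k$ has second moment at most $h_k$ and mean $-h_k/2$. Also,
\[
(1-Z)^+\le2\Big|\sum_k\zeta_k\Big|+4\sum_k\zeta_k^2.
\]
This is trivial if $\sum\zeta_k^2\ge1/4$, and otherwise follows from $\log(1+\zeta)\ge\zeta-\zeta^2$. Orthogonality of martingale increments gives $\E(1-Z)^+\le2\sqrt S+5S$, which is at most $1/4$ for small $c_0$.

\emph{Step 4: conclusion.} Take $r=d(x,y)$ and $A=\{H_x(t+s)-H_y(t)<s/2\}$. Readings depend only on the seeds and the record up to the time in question. So $\Phi\omega\in A$ means that $H_x(t)-H_y(t)<s/2$ in $\omega$. By \eqref{eq:tv},
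\[
\Pr\big(\varepsilon_x(t)-\varepsilon_y(t)\ge s/2\big)+\Pr\big(\varepsilon_x(t+s)-\varepsilon_y(t)<-s/2\big)\ge3/4.
\]
One of these two errors has mean square at least $3s^2/32$. By symmetry we may assume $R_x(r)\ge R_y(r)$, and Lemma~\ref{lem:green}(d) gives \eqref{eq:lb2}. For \eqref{eq:lb1}, take $r=\lfloor T\rfloor$ and replace $H_y(t)$ by $t$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

The protocol has two ingredients. The first is a rough common time, used only to schedule measurements.

\begin{lemma}[Coarse clocks]\label{lem:coarse}
With budget $C$, the nodes can maintain integers $\theta_x(t)$ that start at $0$, jump by $\pm1$, and satisfy, for all $q\ge2$ and $t,t'\ge0$,
\[
\|\theta_x(t)-\theta_y(t')-(t-t')\|_q\le C_q\big(1+d(x,y)+|t-t'|\big)^{1/2}.
\]
The number of jumps of $\theta_x$ in any unit interval has $L^q$ norm at most $C_q$.
\end{lemma}
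\begin{proof}
See Appendix~\ref{app:coarse}.
\end{proof}

The second is a family of nearly optimal pairs that can all be evaluated with few messages.

\begin{lemma}[Sparse flows]\label{lem:flows}
There are $\omega_\ell\ge0$ with $\sum_\ell\omega_\ell\le C$, and pairs $p_\ell^x=(j_\ell^x,\pi_\ell^x)$ with source $\delta_x$, with the following properties. Here $p^x_{1/2}=(0,\delta_x)$.
\begin{enumerate}
\item[(i)] $|p_\ell^x|_\ell^2\le C(g_\ell(x,x)/\ell+\omega_\ell)$, $\ \|j_\ell^x\|^2\le C\ell$, and $|p_\ell^x-p_{\ell/2}^x|_\ell\le C$.
\item[(ii)] $|p_\ell^x-p_\ell^y|_\ell^2\le C(d(x,y)/\ell+\omega_\ell)$.
\item[(iii)] If each $v$ holds numbers $Q_{vw}$, $w\sim v$, then a fixed acyclic scheme of real messages between neighbors gives every $x$ the sum $\sum_v\sum_{w\sim v}j_\ell^x(v,w)Q_{vw}$. Each node sends at most $C\ell^{0.6}$ messages.
\item[(iv)] The result at $x$ involves at most $C\ell^3$ messages and nodes. These nodes lie in $B(x,7\ell)$ and include the support of $p_\ell^x$. The messages form at most $C\ell^5$ chains of dependence ending at $x$, each of length at most $7\ell$. Each message is linear in $Q$, is bounded by $C\ell^4\max|Q|$, and enters later values with total coefficient in $[0,1]$.
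\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:flows}.
\end{proof}

\emph{Step 1: the protocol.} Besides its coarse clock, each node $v$ keeps $M$ reactions running. Their completions form a Poisson process $N_v$ of rate $M$. At each completion, $v$ sends a \emph{marker} molecule to every neighbor. Let $N_{w\to v}$ count the markers from $w$ absorbed by $v$.

Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $K\ge100$ be an even constant, chosen in Step 4. Let $h_\ell$ be the largest power of $2$ not exceeding $\ell^{0.8}$. For an integer $n$, put $n_\ell=h_\ell\lfloor n/h_\ell\rfloor$ and
\begin{gather*}
\psi_{\ell,n}(z)=\one\{n\ge4K\ell\}\,\psi\Big(\frac{n_\ell-z}{K\ell}\Big),\qquad\varphi_{\ell,n}=\psi_{\ell,n}-\psi_{2\ell,n},\\
Q_{vw}=\frac1{2M}\int_0^\infty\varphi_{\ell,n}(\theta_v(u))\,(dN_{w\to v}-dN_v)(u),\qquad
Y^x_{\ell,n}=\sum_v\sum_{w\sim v}j^x_\ell(v,w)Q_{vw}.
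\end{gather*}
These depend on $n$ only through $n_\ell$. Call $(\ell,n_\ell)$ a \emph{job} if $n_\ell\ge4K\ell$.

Node $v$ becomes \emph{ready} for a job when $\theta_v$ first reaches $n_\ell-K\ell/2$. It then stops its integrals $Q_{vw}$, clips them to $[-M\ell^2,M\ell^2]$, and joins the scheme of Lemma~\ref{lem:flows}. Each message is rounded to a multiple of $\ell^{-4}/M$ and sent in one molecule. A header gives $\ell$ and the message's place among those that the scheme sends over that link. For each such place, jobs are sent in increasing order, each after an acknowledgment of the previous one. Job numbers therefore need not be transmitted.

Let $\hat Y^x_{\ell,n}$ be the result if $x$ has obtained it by time $t$, and $0$ otherwise. The clock is
\begin{equation}\label{eq:clock}
H_x(t)=\frac{N_x(t)}M+\sum_\ell\hat Y^x_{\ell,n},\qquad n=\theta_x(t).
\end{equation}
A message has at most $C\log(2M\ell)$ bits. A node whose coarse clock has made $J$ jumps is ready for at most $2J/h_\ell$ jobs of scale $\ell$. The expected cost per node by time $T\ge1$ is thus at most
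\[
CT\Big(M+\sum_\ell\ell^{-0.2}\log(2M\ell)\Big)\le\rho_0MT
\]
for a constant $\rho_0\ge1$. We take $M=\lfloor\rho/\rho_0\rfloor$.

Fix $x$ and $t\ge1$, and let $n=\theta_x(t)$. Let $H^\circ_x(t)$ be \eqref{eq:clock} with $Y$ in place of $\hat Y$. We call a quantity \emph{negligible in} $z$ if it is at most $C_qz^{-q}$ for every $q$. By Lemma~\ref{lem:coarse}, $\|n-t\|_q\le C_q\sqrt t$, and for $v\in B(x,7\ell)$,
\begin{equation}\label{eq:align}
\|\theta_v(u)-n-(u-t)\|_q\le C_q(\ell+|u-t|)^{1/2}.
\end{equation}

\emph{Step 2: the variance of $H^\circ$.} Write $(\dot j_\ell,\dot\pi_\ell)=p^x_\ell-p^x_{\ell/2}$, so that $\dv\dot j_\ell=-\dot\pi_\ell$. Consider a point of $N_v$ at time $u$, whose markers have delays $D_{vw}$. Put
\[
z=\frac{n_\ell-\theta_v(u)}{K\ell},\qquad\bar z=\frac{t-u}{K\ell},\qquad\Xi_{vw}(u)=\theta_w(u+D_{vw})-\theta_v(u).
\]
Lemma~\ref{lem:coarse} gives $\|\Xi_{vw}(u)\|_q\le C_q$. Summation by parts in $\ell$ shows that this point contributes $W^{x,t}(v,u)/M$ to $H_x^\circ(t)$, where
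\begin{align*}
W^{x,t}&=\one\{v=x,\,u\le t\}+\sum_\ell\one\{n\ge4K\ell\}W_\ell,\\
W_\ell&=\psi(z)\dot\pi_\ell(v)+\frac12\sum_{w\sim v}\Big[\psi(z)-\psi\Big(z-\frac{\Xi_{vw}}{K\ell}\Big)\Big]\dot j_\ell(v,w).
\end{align*}
Let $\|W\|_*^2=\sum_v\int_0^\infty\E W(v,u)^2du$. The markers are independent of $\theta$. By Campbell's formula, the expected conditional variance of $H_x^\circ(t)$ given $\theta$ is $\|W^{x,t}\|_*^2/M$. That of $H_x^\circ(t)-H_y^\circ(t')$ is $\|W^{x,t}-W^{y,t'}\|_*^2/M$.

We compare $W_\ell$ with
\[
\bar W_\ell=\psi(\bar z)\dot\pi_\ell(v)+\frac{\psi'(\bar z)}{2K\ell}\sum_{w\sim v}\Xi_{vw}\,\dot j_\ell(v,w).
\]
By \eqref{eq:align}, $\|z-\bar z\|_q\le C_q\ell^{-0.2}(1+|\bar z|)^{1/2}$. Hence
\[
\|\psi(z)-\psi(\bar z)\|_4\le C\ell^{-0.2}(1+|\bar z|)^{-1}.
\]
For $|\bar z|\le4$ this is the Lipschitz bound. For $|\bar z|>4$ the difference vanishes unless $|z-\bar z|\ge|\bar z|/2$, so it is at most $C|z-\bar z|^2/\bar z^2$. The same estimate holds for $\psi'$, with $z$ replaced by $z-\vartheta\Xi_{vw}/(K\ell)$ for any $\vartheta\in[0,1]$. Integrating over $\vartheta$ and $u$, and using Lemma~\ref{lem:flows}(i), gives $\|W_\ell-\bar W_\ell\|_*\le C\ell^{-0.2}$.

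Next, $\bar W_\ell=0$ if $K\ell\ge t$. Otherwise,
\[
\|\one\{n<4K\ell\}\bar W_\ell\|_*^2\le C(t/\ell)\Pr(n<4K\ell)^{1/2}.
\]
The probability is negligible in $t$ when $8K\ell\le t$, and at most three other scales remain. So $W^{x,t}$ is within $C$, in the norm $\|\cdot\|_*$, of
\begin{equation}\label{eq:lin}
\kappa^x_{t-u}(v)+\frac12\sum_{w\sim v}\Xi_{vw}(u)\,\iota^x_{t-u}(v,w).
\end{equation}
Here the deterministic function $\Gamma^x(a)=(\kappa_a^x,\iota^x_a)$ is $0$ for $a<0$ and $(\delta_x,0)$ for $0\le a\le K$. For $K\ell\le a\le2K\ell$ it is given by
\[
\kappa_a^x=\pi^x_{\ell/2}+\psi\Big(\frac a{K\ell}\Big)\dot\pi_\ell,\qquad\iota_a^x=\frac1{K\ell}\psi'\Big(\frac a{K\ell}\Big)\dot j_\ell .
\]
Lemmas~\ref{lem:green}(d) and \ref{lem:flows}(i),(ii) give, for $r\ge1$ and $a>0$,
\[
\int_0^r\|\Gamma^x\|^2\le CR_x(r),\qquad
\int_{1+d(x,y)}^\infty\|\Gamma^x-\Gamma^y\|^2\le C,\qquad
\|\partial_a\Gamma^x(a)\|\le Ca^{-3/2}.
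\]
Let $r=1+d(x,y)+|t-t'|$. Use the first estimate where $t-u\le2r$, and the other two where $t-u>2r$. This yields
\[
\int_0^\infty\|\Gamma^x(t-u)-\Gamma^y(t'-u)\|^2du\le C(R_x(r)+R_y(r)).
\]
The variables $\Xi$ in \eqref{eq:lin} do not depend on $(x,t)$. Therefore
\begin{equation}\label{eq:var}
\|W^{x,t}\|_*^2\le CR_x(t),\qquad\|W^{x,t}-W^{y,t'}\|_*^2\le C(R_x(r)+R_y(r)).
\end{equation}

\emph{Step 3: the bias of $H^\circ$.} The intensity of $N_{w\to v}$ is $MF(u)$, and flows are antisymmetric. So
\[
\E[H_x^\circ(t)\mid\theta]-t=-\frac12\sum_\ell\sum_v\sum_{w\sim v}j_\ell^x(v,w)\int_0^\infty\big[\varphi_{\ell,n}(\theta_v(u))-\varphi_{\ell,n}(0)\big]\bar F(u)\,du.
\]
The bracket vanishes unless $n\ge4K\ell$ and $\theta_v(u)>n/4$. For $u\le(t+\ell)/20$, Lemma~\ref{lem:coarse} makes the probability of this negligible in $t+\ell$. For larger $u$, use the exponential decay of $\bar F$. Since $\sum_{v,w}|j^x_\ell(v,w)|\le C\ell^2$, the bias has $L^2$ norm at most $C/t$.

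\emph{Step 4: results arrive on time.} Apply \eqref{eq:align} at integer times, and the jump bound in between. Outside an event negligible in $\ell$, all nodes $v$ involved in the result at $x$ satisfy
\[
|\theta_v(u)-n-(u-t)|\le(\ell+|u-t|)/10\quad\text{for all }u\ge0.
\]
Assume this and $n\ge4K\ell$. Then $v$ is not ready for $(\ell,n_\ell)$ before time $t-0.6K\ell$, and from that time on $\theta_v\ge n-K\ell$. Thus stopping the integrals loses nothing. Moreover, for $i\ge0$, node $v$ is ready for the job $(\ell,n_\ell-ih_\ell)$, if it exists, by time $t-K\ell/4-ih_\ell/2$.

The result reaches $x$ by the maximum, over routes, of a readiness time plus the delays along the route. A route follows a chain of dependence, and may pass from one job to the next through an acknowledgment. At most $C\ell^52^{7\ell+i}$ routes start $i$ jobs back. Each contains at most $7\ell+2i$ delays, independent of one another and of $\theta$. By Chernoff's bound there is a constant $K_1$, depending only on $f$, such that with probability at least $1-Ce^{-\ell}$ every route, for every $i$, takes at most $K_1(\ell+i)$. Choose $K\ge4K_1$. Once $h_\ell\ge2K_1$, the result then arrives by time $t$.

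The finitely many smaller scales are absorbed in the constants. Hence $\hat Y^x_{\ell,n}=Y^x_{\ell,n}$, apart from clipping and rounding, outside an event $\mathcal B_\ell$ negligible in $\ell$. This event is determined by $\theta$ and the message delays, which are independent of the markers.

\emph{Step 5: the remaining errors.} Let $I_v(u)=\one\{\varphi_{\ell,n}(\theta_v(u))\ne0\}$. If $I_v(u)=1$, then $\theta_v(u)\le n$, and either $\theta_v(u)\ge n-5K\ell$ or $n<8K\ell$. For $|u-t|\ge32K\ell$, the probability of this is negligible in $|u-t|$. Thus $\|\int I_v\|_q\le C_q\ell$.

On $\mathcal B_\ell$, the missing part of $Y^x_{\ell,n}$ is obtained by restricting each integral $Q_{vw}$ to a set of times determined by $\theta$ and the message delays. Given these, a restricted integral has variance at most $\int I_v/M$ and mean at most $\int I_v\bar F\le\mu$ in absolute value. The $L^2$ norm of $\int I_v\bar F$ is negligible in $t$ when $t\ge64K\ell$. By H\"older's inequality, the error due to $\mathcal B_\ell$ has $L^2$ norm at most $C\ell^{-1}(M^{-1/2}+t^{-1})$.

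The stopped integrals have $L^q$ norm at most $C_q\ell$. For $q\ge3$, clipping therefore changes each by at most $C_q\ell^{4-q}/M$ in mean square. Rounding changes the result by at most $C/(\ell M)$, by Lemma~\ref{lem:flows}(iv). Taking $q$ large and summing over $\ell$ gives
\[
\|H_x(t)-H_x^\circ(t)\|_2\le C(M^{-1/2}+t^{-1}).
\]
Together with Step 3 and \eqref{eq:var}, this proves the theorem for $t,t'\ge\sqrt\rho$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:green}}\label{app:green}

(a) Positivity follows from the maximum principle, and the row sum from $\bL\one=0$. Sum the equation $(\bL+\ell^{-2})g(\cdot,v)=\delta_v$ over a superlevel set of $g(\cdot,v)$. The drops along the edges leaving the set add up to at most $1$, which gives the Lipschitz bound. Every vertex other than $x$ has a neighbor where $g(x,\cdot)$ is larger. So $g(x,\cdot)$ increases along some path from $y$ to $x$, and $d\,g(x,y)\le\ell^2$.

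(b) The function $g(\cdot,v)-g(\cdot,x)g(x,v)/g(x,x)$ vanishes at $x$, and its image under $\bL+\ell^{-2}$ is nonnegative elsewhere. It is therefore nonnegative. Now use $g(y,x)\ge g(x,x)-d$.

(c) In \eqref{eq:thomson}, take $\phi=(r-d(x,\cdot))^+$. For the upper bound, take $\pi$ uniform on $B(x,r)$, and let $j$ be the average of unit flows along geodesics from $x$ to the points of this ball.

(d) For $0\le z\le2\Delta$, we have $\sum_{\ell\le r}\ell/(1+z\ell^2)\asymp(z+r^{-2})^{-1/2}$. The spectral theorem gives the first claim. Letting $r\to\infty$ gives
\[
R(x,y)\asymp\sum_\ell\ell^{-1}\big[g_\ell(x,x)+g_\ell(y,y)-2g_\ell(x,y)\big].
\]
By (a), the terms with $\ell>d$ add up to at most $4$, and so does $\sum_{\ell\le d}2g_\ell(x,y)/\ell$. Since $R(x,y)\ge c$ and $R_x(d)\ge c$, the second claim follows. \hfill$\square$

\section{Proof of Lemma~\ref{lem:coarse}}\label{app:coarse}

We use a pulse version of the distributed phase-locked loop \cite{SSBS}. Whenever $\theta_x$ jumps, $x$ sends the sign of the jump to each neighbor. Let $\theta_{y\to x}$ be the sum of the signs that $x$ has received from $y$. With $\alpha=1/(2\mu\Delta)$, put
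\[
\Lambda_x=1+\alpha\sum_{y\sim x}(\theta_{y\to x}+\mu-\theta_x).
\]
Let $\theta_x$ jump by $\operatorname{sgn}\Lambda_x$ at rate $|\Lambda_x|$. To realize this rate, $x$ keeps $\lceil|\Lambda_x|\rceil$ reactions running, abandons any surplus, and accepts a completion with probability $|\Lambda_x|/\lceil|\Lambda_x|\rceil$. The total rate is at most linear in the number of past jumps. Hence $\Lambda^*=\sup_{v,\,u\le T}\|\Lambda_v(u)\|_q$ is finite for each $T$.

\emph{The linear response.} We have $\theta_{y\to x}=f*\theta_y+U_{yx}$, where $U_{yx}(t)$ is the sum of $\pm(\one\{u+D\le t\}-F(t-u))$ over the jumps of $\theta_y$, with times $u$ and delays $D$. Let $\Pi$ solve
\[
\Pi'=-\alpha\mathbf D\Pi+\alpha\mathbf A(f*\Pi),\qquad\Pi(0)=I,\qquad\Pi(t)=0\ \text{ for }t<0.
\]
Picard iteration shows that its entries are nonnegative. Its row sums are at most $1$, because $\one-\Pi\one$ solves the same equation with zero initial value and forcing $\alpha\bar F\,\mathbf D\one\ge0$. The Laplace transform of $\Pi$ is the symmetric matrix
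\[
\hat\Pi(s)=\big(s+\alpha\bL+\alpha(1-\hat f(s))\mathbf A\big)^{-1}.
\]
For $\operatorname{Re}s>0$, the last summand has norm at most $|s|/2$. So $\|\hat\Pi(s)\nu\|\le2\|(s+\alpha\bL)^{-1}\nu\|\le2\|\nu\|/|s|$ for every vector $\nu$. Effective resistance is at most distance, and Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\int\|\Pi(u)(\delta_x-\delta_y)\|^2du\le\frac{2d(x,y)}\alpha,\qquad
\int\|(\Pi(u)-\Pi(u-a))\delta_x\|^2du\le4|a|.
\end{equation}
The vector $\E\theta(t)-t\one$ solves the same equation with zero initial value and the integrable forcing $\alpha\E(D-t)^+\mathbf D\one$. Its entries are therefore bounded by $C$.

\emph{The fluctuations.} Let $t,t'\le T$ and $k(u)=\Pi(t-u)\delta_x-\Pi(t'-u)\delta_y$. Then $|k_v|\le1$, and $\sigma^2=\int\|k\|^2\le C(d(x,y)+|t-t'|)$ by \eqref{eq:planch}. Reveal delays at release. By variation of constants, $\theta_x(t)-\theta_y(t')$ minus its mean is a compensated sum $X$ over jumps. A jump of $\theta_v$ at time $u$ contributes $\pm\xi_v(u)$, where
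\[
\xi_v(u)=k_v(u)+\alpha\sum_{w\sim v}\int_0^\infty k_w(u+a)\big(\one\{D_{vw}\le a\}-F(a)\big)\,da.
\]
Since $\|\one\{D\le a\}-F(a)\|_q\le2\bar F(a)^{1/q}$, the Minkowski and Young inequalities give $\sum_v\int\E|\xi_v(u)|^qdu\le C_q\sigma^2$ for $q\ge2$. The Rosenthal inequality for compensated jump measures \cite{MR} states that
\[
\E|X|^q\le C_q\,\E\Big(\sum_v\int|\Lambda_v|\,\E\xi_v^2\,du\Big)^{q/2}+C_q\,\E\sum_v\int|\Lambda_v|\,\E|\xi_v|^q\,du.
\]
Thus $\|X\|_q\le C_q(1+\Lambda^*\sigma^2)^{1/2}$. The same inequality gives $\|U_{yx}(t)\|_q\le C_q(1+\Lambda^*)^{1/2}$. Now
\[
\theta_{y\to x}(t)-\theta_x(t)=U_{yx}(t)+\int_0^\infty f(a)\big[\theta_y((t-a)^+)-\theta_x(t)\big]da.
\]
It follows that $\Lambda^*\le C_q(1+\Lambda^*)^{1/2}$, and so $\Lambda^*\le C_q$ uniformly in $T$ and $G$. This proves the first estimate. It also bounds the budget and, by Rosenthal's inequality again, the moments of the number of jumps. \hfill$\square$

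\section{Proof of Lemma~\ref{lem:flows}}\label{app:flows}

Let $\ell_0$ be a large constant. For $\ell\le\ell_0$, take $p^x_\ell=(0,\delta_x)$ and $\omega_\ell=1$.

For $\ell>\max(\ell_0,|V|)$, fix one rooted spanning tree. Let $\pi^x_\ell$ be uniform on $V$, and let $j_\ell^x$ be the tree flow from $x$ to the root and from there to $\pi^x_\ell$. Take $\omega_\ell=|V|/\ell$. The required sums are obtained by one pass up the tree and one pass down. The claims follow from $\|j_\ell^x\|^2\le|V|$ and $g_\ell(x,x)\ge\ell^2/|V|$. These pairs do not depend on $\ell$. At the other scales, and at the transitions, the last two bounds in (i) follow from the first and Lemma~\ref{lem:green}(c).

From now on $\ell_0<\ell\le|V|$, and we drop the subscript $\ell$. Put $\omega_\ell=\ell^{-0.03}$, $b=\ell^{0.9}$ and $r=\ell^{0.97}$. Let $Z=\{v:g(v,v)\le b\}$. We use $|g(x,x)-g(y,y)|\le2d(x,y)$ throughout. The use of clusters with small overlap follows the idea of sparse covers \cite{AP}; here the Green function will control the overlap.

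\emph{Step 1: nodes in $Z$.} Choose a maximal set of \emph{roots} in $Z$ with mutual distances greater than $2r$. For each root $z$, let $U_z$ consist of the first $\lceil\ell^{1.04}/(\Delta+1)\rceil$ vertices of a breadth-first search from $z$. By Lemma~\ref{lem:green}(c), $U_z\subset B(z,r)$, so these sets are disjoint. For $v\in Z$, let $p^v$ send a unit flow from $v$ to its nearest root $z$ along a fixed shortest-path forest. It then spreads along the search tree to $\pi^v$, the uniform distribution on $U_z$. Thus
\begin{equation}\label{eq:cheap}
|p^v|^2\le C(r/\ell+\ell/|U_z|)\le C\omega_\ell.
\end{equation}

\emph{Step 2: small domains for the other nodes.} For $o\notin Z$ and $1\le\tau\le4$, let $S_o(\tau)$ be the set of vertices reachable from $o$ by a path of length at most $\tau\ell$ on which $g(o,\cdot)\ge\sqrt\ell/\tau$. By Lemma~\ref{lem:green}(a), it has at most $4\ell^{3/2}$ vertices.

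For $S\ni o$, let $q(o,S)$ be the pair of least norm that is supported on the subgraph induced by $S$ and whose source agrees with $\delta_o$ outside $Z$. By Lagrange multipliers, it has the form $j(v,w)=u(v)-u(w)$, $\pi=\ell^{-2}u$, with $u=0$ on $Z$. The maximum principle gives $u\ge0$. The source is therefore $\delta_o-\nu$, where $\nu\ge0$ is supported on $Z\cap S$ and has mass at most $1$. We claim that
\begin{equation}\label{eq:claim}
|q(o,S_o(1))|^2\le Cg(o,o)/\ell.
\end{equation}
To cut off a pair $(j,\pi)$ by a function $\eta$, replace it by
\[
\Big(\frac{\eta(v)+\eta(w)}2\,j(v,w),\ \ \eta\pi-e\Big),\qquad e(v)=\sum_{w\sim v}\frac{\eta(w)-\eta(v)}2\,j(v,w).
\]
This multiplies the source by $\eta$. Start from $j(v,w)=g(o,v)-g(o,w)$ and $\pi=\ell^{-2}g(o,\cdot)$, which has source $\delta_o$ and squared norm $g(o,o)/\ell$. Cut it off by $\eta=\min\{1,(g(o,\cdot)/\sqrt\ell-2)^+\}$. The result is supported on $P=\{g(o,\cdot)\ge\sqrt\ell\}$, and $|P|\le\ell^{3/2}$.

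If $e(v)\ne0$, then $g(o,v)\le4\sqrt\ell$. If also $v\notin Z$, Lemma~\ref{lem:green}(b), applied at $v$ and at its neighbors, gives $|j(v,w)|\le C\sqrt\ell/b$. Hence $|e(v)|\le C\sqrt\ell/b^2$, and
\[
\ell\sum_{v\notin Z}e(v)^2\le C\ell^{7/2}/b^4=Cb/\ell\le Cg(o,o)/\ell.
\]
On $Z$ we discard $e$, since the source is free there. Finally, cut off by $(1-2d_P(o,\cdot)/\ell)^+$, where $d_P$ is the distance within $P$. This multiplies the norm by at most $C$ and puts the support in $S_o(1)$. This proves \eqref{eq:claim}.

\emph{Step 3: definition of the pairs.} Let $q^o=\int_2^3q(o,S_o(\tau))\,d\tau$, with source $\delta_o-\nu^o$. Choose a maximal set of \emph{centers} outside $Z$ with mutual distances greater than $b/2$. For $x\notin Z$, let $o$ be its nearest center in a fixed shortest-path forest. Put
\[
p^x=(\text{unit flow from $x$ to $o$ in the forest},\,0)+q^o+\sum_{v\in Z}\nu^o(v)p^v.
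\]
This pair has source $\delta_x$, and $|p^x-q^o|^2\le C\omega_\ell$ by \eqref{eq:cheap}. Now \eqref{eq:claim} gives (i).

\emph{Step 4: proof of (ii).} Let $d=d(x,y)$. If $g(x,x)\le20(d+b)$, then (ii) follows from (i). Otherwise $x,y\notin Z$, and their centers $o,o'$ satisfy
\[
d'=d(o,o')\le d+b,\qquad\gamma=\min\{g(o,o),g(o',o')\}\ge18(d+b).
\]
Let $\sigma=8d'/\gamma<1/2$, and recall that $\gamma\le2\ell$. A geodesic between $o$ and $o'$ lies in $S_o(1)\cap S_{o'}(1)$. Prefixing it to paths and using Lemma~\ref{lem:green}(b) gives
\[
S_o(\tau-\sigma)\subset S_{o'}(\tau)\subset S_o(\tau+\sigma),\qquad2\le\tau\le3.
\]
For $S\subset S'$, orthogonality gives $|q(o,S)-q(o,S')|^2=|q(o,S)|^2-|q(o,S')|^2$. So $E(\tau)=|q(o,S_o(\tau))|^2$ is nonincreasing, and
\[
\int_2^3|q(o,S_o(\tau))-q(o,S_{o'}(\tau))|^2d\tau\le4\int_2^3\big[E(\tau-\sigma)-E(\tau+\sigma)\big]d\tau\le8\sigma E(1)\le\frac{Cd'}\ell,
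\]
by \eqref{eq:claim}. Also, $q(o,S_{o'}(\tau))-q(o',S_{o'}(\tau))$ is the pair of least norm on $S_{o'}(\tau)$ with source $\delta_o-\delta_{o'}$ outside $Z$. Comparison with the geodesic flow bounds its squared norm by $d'/\ell$. Hence $|q^o-q^{o'}|^2\le Cd'/\ell$, and (ii) follows.

\emph{Step 5: proof of (iii) and (iv).} The scheme has four passes.
\begin{enumerate}
\item Partial sums move up the search tree of each $U_z$.
\item They move down the forest of the roots to depth $2r$, collecting the terms of the path flows. Each $v\in Z$ now has its result.
\item For each center $o$, partial sums move up a breadth-first tree of $S_o(3)$, of depth at most $3\ell$. Node $v$ adds its terms for the flow of $q^o$ and, if $v\in Z$, its own result times $\nu^o(v)$.
\item The totals move down the forest of the centers to depth $b/2$, again collecting the path terms.
\end{enumerate}
Only the third pass needs more than $C$ messages per node. The balls $B(o,b/4)$ about the centers are disjoint, and each has at least $b/4$ vertices. If $v\in S_o(3)$, Lemma~\ref{lem:green}(b) gives $g(\cdot,v)\ge\sqrt\ell/4$ on the ball about $o$. Since $\sum_yg(y,v)=\ell^2$, node $v$ belongs to at most $16\ell^2/(b\sqrt\ell)=16\ell^{0.6}$ of the sets $S_o(3)$. This proves (iii).

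The result at $x\notin Z$ uses one path to a center and one set $S_o(3)$ of at most $3\ell^{3/2}$ nodes. A result at a node of $Z$ uses at most $C\ell^{1.04}$ messages. A chain has length at most $3r+3\ell+b/2\le7\ell$, and is determined by its first message and the node where it enters the third pass. Received values are only added, or weighted by $\nu^o$, whose mass is at most $1$. All the flows used have entries at most $C\sqrt\ell$ in absolute value. This proves (iv). \hfill$\square$

\end{document}
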